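# Model Search and the Exact Posterior: Oversearch Within a Space of Overlapping Parent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oversearch is the loss of predictive accuracy that can follow from examining more models. We show that it occurs even when the evaluation measure is the exact posterior, the prior is uniform and correct, and all models have the same complexity. In our setting a model applies one fixed table of class probabilities, all in $(0,1)$, to $k$ literals chosen from $F$ independent uniform binary features. There are $c\ln F$ training cases, and $F\to\infty$.

For every table and all but finitely many $c$, we determine which true parents can be identified. We give a number of randomly chosen models whose best member contains all of those parents. Its logarithm is asymptotic to the mutual information between the true model and the data.

For almost every table whose parents do not all become identifiable together, there are sample sizes at which a larger search loses some of these parents and generalizes strictly worse. For almost every table whose first parent becomes identifiable before the others, greedy search places that parent correctly at the optimal sample size, while a beam of width $F^b$, for small $b>0$, does not. Finally, for every noise rate $0<\eta<1/2$, there are tables and sample sizes for which greedy search has error arbitrarily close to $\eta$, while every model of maximum posterior has error arbitrarily close to $1-\eta$.

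## 1. Introduction

Quinlan and Cameron-Jones [15] observed that widening the search of a rule learner often lowers its accuracy on new cases. There are two possible explanations. The evaluation measure may be defective, in which case one should repair it and search as widely as possible. Or search may be harmful even with a perfect measure, in which case the amount of search is a statistical parameter that has to be chosen.

Helman [8] argued for the first explanation. He studied a space in which no two models share a feature. For symmetric tables with one noise level, he proved that evaluating more models by likelihood always raises the probability of selecting the true one. He left open what happens when parent sets overlap, and how greedy and beam search then behave.

We take up both questions, with a fixed number of parents and a sample size logarithmic in the number of features. We remove every defect of evaluation to which oversearch could be ascribed. All models use the same known table, the true model is drawn uniformly, and complete models are ranked by their exact posterior. The results are as follows.

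a) As the sample grows, the true parents become identifiable in groups, at explicit critical sample sizes. Away from these sizes, the best of about $F^{w^*}$ random models contains every identifiable parent, for an explicit exponent $w^*$ (Theorem 4.1).

b) For almost every table, and just above each critical size except the last, a somewhat larger search loses the entire newest group of parents. So does a somewhat smaller one (Theorem 5.1).

c) For almost every table whose first group is its first parent alone, greedy search attains the first critical size, and beams of small polynomial width do not (Theorem 6.1).

d) Exhaustive search misplaces identifiable parents for a class of Boolean rules with low noise (Theorem 6.2). At every noise rate $0<\eta<1/2$ there are also rules for which greedy search returns nearly the best possible classifier and exhaustive search nearly the worst (Theorem 6.3).

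These results are consistent with Helman's theorem. For a fixed set of evaluated models, out of $Q$ in all, the probability of selecting the true model *exactly* is $Q^{-1}\sum_d\max_M \Pr\{d\mid M\}$. This cannot fall when the set is enlarged. With overlapping parent sets, however, a model can be partly right, and it is this partial success that further search destroys.

Section 2 reviews earlier work and describes the mechanism. Section 3 determines the scores that a search encounters. Section 4 identifies a sufficient amount of search, and Section 5 shows that exceeding it is generically harmful. Section 6 treats greedy, beam and exhaustive search. Section 7 states what remains open.

## 2. Search and the Model Space

### 2.1 Related Work

Dietterich [7] discussed the benefits of incomplete optimization. Jensen and Cohen [10] traced oversearch to multiple comparisons. Janssen and Fürnkranz [9] found experimentally that it depends on the evaluation heuristic. Khalaf et al. [11] and Dalal et al. [5] analyze losses from best-of-$n$ selection and beam search when the scorer is misspecified or noisy. Our complete models are scored exactly, and all of them are compared on equal terms.

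It is well known in statistical physics that a posterior mode can overfit where a posterior sample does not [17]. Coja-Oghlan et al. [3] give evidence that some posterior modes of a block model are uninformative in a range where efficient recovery is possible. Our results concern the dependence on the amount of search. They hold for almost every table in the stated classes, and in Theorem 6.3 *every* mode is nearly the opposite of the truth.

Thresholds for identifying all relevant features are known in terms of conditional mutual information [1, 16]. The sequence of groups in Section 4 is an analogue of the decomposition that Lee et al. [12] use for planted subgraphs. The relation between sample counts and exponentiated information is familiar from importance sampling [2]. The rule in Theorem 4.1(c) is a variant of the exact sampling rules of [13, 14].

Our counting lemma combines the method of types [4] with a standard second moment argument. Its subset constraints resemble those of the generalized random energy model [6]. The principal new results are those of Sections 5 and 6.

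### 2.2 Two Ways of Scoring Well

Suppose that the data are just sufficient to identify one strong parent. Some irrelevant features then appear almost as informative as that parent, and they agree with the class label in many different proportions.

The posterior probability of a candidate parent averages over the ways of completing the model. Under this average the true parent wins. A long search instead rewards a candidate for its exceptionally good completions, and the proportions best suited to that purpose are generally not the true ones. The true parent has only its own proportions to offer, while the irrelevant features offer a range. The search can therefore prefer one of them.

## 3. The Scores Encountered by a Search

### 3.1 Assumptions

There are $F$ independent uniform binary features and a class label $Y\in\{0,1\}$. A *literal* is a feature or its complement. Write $[k]=\{1,\dots,k\}$.

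Fix a *table* $\theta(y\mid z)\in(0,1)$, $z\in\{0,1\}^k$, which depends on each of its $k$ arguments. We call the arguments *slots*. A *model* $M$ fills the slots with literals on distinct features, so there are $Q=\Theta(F^k)$ models. All are homomorphic in the sense of [8].

The true model $M^*$ is uniform. The data $d$ consist of $N=\lfloor c\ln F\rfloor$ independent cases $(x_t,y_t)$ generated by $M^*$. The posterior of $M$ is proportional to
$$L(M)=\prod_{t=1}^N\theta(y_t\mid M(x_t)).$$

**Definition 3.1:** *Blind search with budget* $w\in(0,k]$ lists the models in uniformly random order $M_1,M_2,\dots$, evaluates the first $W=\lceil Q^{w/k}\rceil=\Theta(F^w)$, and selects one that maximizes $L$. Budget $k$ is *exhaustive search*.

Ties may be broken arbitrarily throughout. Limits are taken as $F\to\infty$ with $\theta,c,w$ fixed, and "whp" means with probability tending to one. "Almost every table" refers to Lebesgue measure on $(0,1)^{2^k}$. Logarithms in entropies are natural.

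Write $X=M^*(x)$ and $Z=M(x)$, and let $P$ be the law of $(X,Y)$. For $A\subseteq[k]$, let $\theta_A(y\mid z_A)$ be the average of $\theta(y\mid z)$ over the slots outside $A$. The *generalization error* of $M$ is $E(Y-\theta(1\mid Z))^2$ on a new case.

We use the Gibbs identity. For a function $\ell$ and a distribution $q$ on a finite set,
$$E_q\ell-KL(q\,\|\,\mathrm{unif})=\ln E_{\mathrm{unif}}e^{\ell}-KL(q\,\|\,q^\ell),\qquad q^\ell\propto e^\ell. \tag{1}$$

### 3.2 Patterns and Profiles

A feature is *irrelevant* if $M^*$ does not use it.

**Definition 3.2:** The *pattern* $\varphi$ of a model records the set $U$ of slots holding irrelevant features and, for each slot in $J=[k]\setminus U$, the true parent that it holds and its sign. Let $T\subseteq[k]$ be the set of true parents used, so that $|T|=|J|$. The pattern $\varphi_A$ has the true literals in the slots of $A$ and irrelevant features elsewhere.

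The number of patterns does not depend on $F$. The pattern determines $Z_J$ as a function of $X_T$.

**Definition 3.3:** The *profile* of a model is the empirical law of $(X,Y,Z_U)$ in $d$. For any law $\nu$ of these variables and any $S\subseteq U$, put
$$D_S(\nu)=|S|\ln2-H_\nu(Z_S\mid X,Y),$$
$$\mathrm{fit}(\nu)=E_\nu\ln\theta(Y\mid Z),\qquad \mathrm{cost}(\nu)=|J|+cD_U(\nu).$$
The law $\nu$ is *admissible* if its $(X,Y)$ marginal is $P$ and $cD_S(\nu)\le|S|$ for all $S\subseteq U$. It is *strictly admissible* if these inequalities are strict for all nonempty $S$.

A model with profile $\nu$ has $\ln L=N\,\mathrm{fit}(\nu)$. The next lemma says that admissible profiles are those which occur, and that cost is the budget needed to encounter them.

**Lemma 3.1:** Fix a pattern $\varphi$ and $\varepsilon>0$.

(a) Whp, the profile of every model of pattern $\varphi$ satisfies $cD_S\le|S|+\varepsilon$ for all $S\subseteq U$. The profile of every such model that is evaluated also has cost at most $w+\varepsilon$.

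(b) Let $\nu$ be strictly admissible. Whp, at least $F^{|U|-cD_U(\nu)-\varepsilon}$ models of pattern $\varphi$ have a profile which is within $\varepsilon$ of $\nu$ and vanishes wherever $\nu$ does. If $\mathrm{cost}(\nu)<w$ or $w=k$, then whp one of them is evaluated.

**Proof:** Condition on $M^*$, the values of the true parents, and the labels. The empirical law $\hat P$ of $(X,Y)$ tends to $P$ in probability. The irrelevant features remain independent and uniform.

There are $N^{O(1)}=F^{o(1)}$ empirical laws $\hat\nu$ with marginal $\hat P$. Let $p_S$ be the probability that given irrelevant literals in the slots of $S$ produce the $(X,Y,Z_S)$ marginal of $\hat\nu$. Stirling's formula gives, uniformly in $\hat\nu$,
$$p_S=F^{-cD_S(\hat\nu)+o(1)}.$$

(a) The expected number of ways to produce this marginal is $F^{|S|-cD_S(\hat\nu)+o(1)}$. Each model is evaluated with probability $\Theta(F^{w-k})$, independently of the data. The expected number of evaluated models with profile $\hat\nu$ is therefore $F^{w-\mathrm{cost}(\hat\nu)+o(1)}$. A union bound proves (a).

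(b) Round $\nu$ to an empirical law $\hat\nu=\nu+o(1)$ with marginal $\hat P$, keeping its zeros. Divide the irrelevant features into $k$ pools of nearly equal size, one for each slot. Let $R$ count the models of pattern $\varphi$ and profile $\hat\nu$ that fill each slot of $U$ with an uncomplemented feature from its pool. Then $ER=F^{|U|-cD_U(\nu)+o(1)}$.

Consider two choices that agree exactly on $S\subseteq U$. Given that their shared features have the required marginal, each has profile $\hat\nu$ with probability $p_U/p_S$, independently of the other. Both succeed with probability $p_U^2/p_S$. Hence
$$\frac{\mathrm{Var}\,R}{(ER)^2}\le\sum_{\emptyset\ne S\subseteq U}\frac{O(F^{-|S|})}{p_S}\longrightarrow0,$$
and $R\ge ER/2$ whp.

The probability that none of these models is evaluated is at most $(1-W/Q)^R$. This tends to zero if $\mathrm{cost}(\nu)<w$, and it is zero if $w=k$. □

The statements about existence and number hold, with the same proof, for partial models that fill only some of the slots.

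Define
$$V_\varphi(c,w)=\max\{\mathrm{fit}(\nu):\nu\text{ admissible for }\varphi,\ \mathrm{cost}(\nu)\le w\},$$
with value $-\infty$ if there is no such $\nu$. Call $\varphi$ *reachable* if $|J|<w$ or $w=k$.

**Theorem 3.1:** Whp, the pattern $\varphi$ selected by blind search satisfies $V_\varphi(c,w)\ge V_{\varphi'}(c,w)$ for every reachable $\varphi'$. Each $V_\varphi$ is upper semicontinuous in $(c,w)$, and is continuous where $|J|<w$.

**Proof:** The laws $\nu$ form a compact set on which all the functions of Definition 3.3 are continuous. This gives upper semicontinuity. Together with Lemma 3.1(a), it shows that evaluated models of pattern $\varphi$ have fit at most $V_\varphi+o(1)$, and that whp there are none if $V_\varphi=-\infty$.

For a reachable pattern, mix an optimal $\nu$ with a small amount of $P\otimes\mathrm{unif}$. Each $D_S$ is convex and vanishes at $P\otimes\mathrm{unif}$. The mixture is therefore strictly admissible, and has cost below $w$ when $|J|<w$. By Lemma 3.1(b), the search evaluates a model with fit at least $V_\varphi-o(1)$. Strict inequalities persist at nearby $(c,w)$, which gives continuity. □

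## 4. How Much Search Is Enough?

Put
$$I(A)=I(X_A;Y),\qquad \Phi_c(A)=cI(A)-|A|.$$
Since $I(A)=|A|\ln2-H(X_A\mid Y)$, the function $\Phi_c$ is supermodular. Its maximizers are therefore closed under union and intersection.

Call $c$ *critical* if there is more than one maximizer. The smallest and largest maximizers $A\subsetneq B$ then satisfy $c=|B\setminus A|/(I(B)-I(A))$, so there are finitely many critical values. At other values, write $A(c)$ for the unique maximizer.

As $c$ crosses a critical value, $A(c)$ passes from the smallest maximizer to the largest. It thus grows from $\emptyset$ to $[k]$. It reaches $[k]$ because the table depends on every slot, which makes $I(A)<I([k])$ for proper $A$.

Define the continuous function
$$w^*(c)=cI([k])-\max_A\Phi_c(A).$$
For any maximizer $A$, this equals $|A|+c\,(I([k])-I(A))$. It lies in $(0,k]$, and equals $k$ exactly when $[k]$ is a maximizer.

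Call a pattern *faithful* if $\theta_J(\cdot\mid Z_J)=\theta_T(\cdot\mid X_T)$ identically. Every $\varphi_A$ is faithful. Put
$$\Gamma(\varphi)=c\,E_P\ln\theta_J(Y\mid Z_J)-|J|,\qquad \Gamma^*=\max_A\Phi_c(A)-cH(Y).$$
Note that $\Gamma^*=-cH(Y\mid X)-w^*(c)$.

**Lemma 4.1:** Every law $\nu$ for $\varphi$ with marginal $P$ satisfies
$$c\,\mathrm{fit}(\nu)-\mathrm{cost}(\nu)\le\Gamma(\varphi)\le\Gamma^*. \tag{2}$$
The second inequality is an equality exactly when $\varphi$ is faithful and $T$ maximizes $\Phi_c$. If $A$ maximizes $\Phi_c$, then $\varphi_A$ is reachable at budget $w^*(c)$, and $V_{\varphi_A}(c,w^*(c))=-H(Y\mid X)$.

**Proof:** Apply (1), for each value of $(X,Y)$, to $\ell(z_U)=\ln\theta(Y\mid Z_J,z_U)$. This gives the first inequality. Next,
$$E_P\ln\theta_J(Y\mid Z_J)\le-H(Y\mid X_T)=I(T)-H(Y),$$
with equality exactly for faithful patterns. This gives the second inequality and its equality case.

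For $\varphi_A$, let $\nu_A$ draw $Z_U$ afresh from the conditional law of $X_U$ given $(X_A,Y)$. Then
$$D_S(\nu_A)=I(A\cup S)-I(A),\qquad cD_S(\nu_A)-|S|=\Phi_c(A\cup S)-\Phi_c(A)\le0. \tag{3}$$
So $\nu_A$ is admissible, with fit $-H(Y\mid X)$ and cost $w^*(c)$. It is optimal by (2). Finally, either $|A|<w^*(c)$, or $A=[k]$ and $w^*(c)=k$. □

A model with a faithful pattern and $T=A$ has generalization error
$$e(A)=EY+E\,\theta(1\mid X)^2-2E\,\theta_A(1\mid X_A)^2 .$$
Indeed, $Z$ is uniform, and averaging over $Z_U$ replaces $\theta(1\mid Z)$ by $\theta_A(1\mid X_A)$. By the strict form of Jensen's inequality, $e(B)<e(A)$ whenever $A\subset B$ and $I(A)<I(B)$.

**Theorem 4.1:** Let $c$ be noncritical, and let $A=A(c)$.

(a) For every procedure that selects a model from the data, the probability that the model contains a true parent outside $A$ tends to zero.

(b) Whp, blind search with budget $w^*(c)$ selects a model that contains exactly the true parents in $A$ and has error $e(A)$. Moreover, $I(M^*;d)=(w^*(c)+o(1))\ln F$.

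(c) At every budget $w\ge w^*(c)$, the evaluated model that maximizes $L(M_i)/i$ has whp the same two properties.

**Proof:** (a) Let $\bar L=Q^{-1}\sum_M L(M)$. Given the true parents and the labels, the expected contribution of pattern $\varphi$ to $\bar L$ is
$$O(F^{-|J|})\prod_t\theta_J(y_t\mid Z_{J,t})=F^{\Gamma(\varphi)+o(1)}.$$
By Markov's inequality, the actual contribution is whp at most $F^{\Gamma(\varphi)+o(1)}$.

Let $\bar L_A$ be the average of $L$ over the models that agree with $M^*$ in the slots of $A$. Given these slots and all feature values, $\bar L_A$ is the probability of the observed labels. The product $R_A=\prod_t\theta_A(y_t\mid X_{A,t})$ is another probability distribution on the labels, so $E[R_A/\bar L_A]=1$. Markov's inequality gives
$$\bar L\ge(2F)^{-|A|}\bar L_A\ge F^{\Gamma^*-o(1)}\quad\text{whp}.$$
Thus $\bar L=F^{\Gamma^*+o(1)}$, and by Lemma 4.1 the posterior mass of patterns with $T\ne A$ tends to zero.

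Fix $j\notin A$, and let $\pi_f$ be the posterior probability that slot $j$ of $M^*$ holds feature $f$. The quantity $E\sum_f\pi_f^2$ is the probability that a posterior sample and $M^*$ have the same feature in slot $j$. It therefore tends to zero. A selected model has $k$ features, so it contains parent $j$ with probability at most
$$k\,E\max_f\pi_f\le k\Big(E\sum_f\pi_f^2\Big)^{1/2}\longrightarrow0.$$

(b) By Theorem 3.1 and Lemma 4.1, the selected pattern has $V_\varphi\ge-H(Y\mid X)$. Inequality (2) then forces $\Gamma(\varphi)=\Gamma^*$, so $\varphi$ is faithful and $T=A$.

Also, $\ln(L(M^*)/\bar L)/\ln F$ is bounded and tends in probability to $-cH(Y\mid X)-\Gamma^*=w^*(c)$. Its expectation is $I(M^*;d)/\ln F$.

(c) Apply Lemma 3.1(a) on a finite grid of budgets with spacing $\varepsilon$. Whp, every $M_i$ has a profile of cost at most $\log_F i+2\varepsilon+o(1)$. The first inequality in (2) holds for profiles up to $o(1)$, because $\hat P\to P$. Hence a model $M_i$ of pattern $\varphi$ has
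$$\log_F(L(M_i)/i)\le\Gamma(\varphi)+2\varepsilon+o(1).$$
The model found in (b) attains at least $\Gamma^*-o(1)$. For small $\varepsilon$, the maximizer must therefore have $\Gamma(\varphi)=\Gamma^*$. □

We may thus call $A(c)$ the set of *identifiable* parents. Part (c) makes additional search safe by charging each model for its position in the list. That rule does not rank models by their posterior. The next section shows what happens when they are so ranked.

## 5. Is More Search Harmless?

### 5.1 Tilted Profiles

Fix $A\subsetneq B\subsetneq[k]$, and in this subsection let $U=[k]\setminus B$. For $\beta>0$, define
$$\psi_\beta(z_B,y)=\ln\Big(2^{-|U|}\sum_{z_U}\theta(y\mid z)^\beta\Big),\qquad q_\beta(z_U\mid z_B,y)\propto\theta(y\mid z)^\beta .$$
In particular, $\psi_1=\ln\theta_B$.

Let $P_B$ be the law of $(X_B,Y)$, and let $\mu$ be a law of $(Z_B,Y)$ with the same marginal on $A$ and the label. We define a law $\nu_{\mu,\beta}$ for the pattern $\varphi_A$. Given $(X,Y)$, set $Z_A=X_A$, draw $Z_{B\setminus A}$ from $\mu(\cdot\mid Z_A,Y)$, and draw $Z_U$ from $q_\beta(\cdot\mid Z_B,Y)$. Put
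$$D(\mu)=|B\setminus A|\ln2-H_\mu(Z_{B\setminus A}\mid Z_A,Y),\qquad K(\mu,\beta)=E_\mu KL(q_\beta\,\|\,\mathrm{unif}).$$
This law has $D_{B\setminus A}=D(\mu)$ and cost $|A|+c\,(D(\mu)+K(\mu,\beta))$. For positive $\mu$,
$$\partial K/\partial\beta=\beta\,E_\mu\mathrm{Var}_{q_\beta}(\ln\theta)>0.$$
By (1),
$$\beta\,\mathrm{fit}(\nu_{\mu,\beta'})=E_\mu\psi_\beta+K(\mu,\beta')-O((\beta'-\beta)^2). \tag{4}$$

Choose cells $s,s'\in\{0,1\}^B$ that differ in just one slot, belonging to $B\setminus A$. For a function $\psi$ of $(z_B,y)$, let $\Delta\psi\in\mathbb R^2$ have coordinates $\psi(s,y)-\psi(s',y)$. For small $a\in\mathbb R^2$, obtain $\mu_a$ from $P_B$ by moving mass $a_y$ from $(s',y)$ to $(s,y)$. This preserves the required marginal, and
$$E_{\mu_a}\psi_\beta=E_{P_B}\psi_\beta+a\cdot\Delta\psi_\beta,\qquad D(\mu_a)=D(P_B)+a\cdot\Delta\psi_1+O(|a|^2). \tag{5}$$
The two linear terms can be prescribed separately whenever
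$$G(\beta)=\Delta\psi_\beta(1)\,\Delta\psi_1(0)-\Delta\psi_\beta(0)\,\Delta\psi_1(1)$$
is nonzero. Note that $G(1)=0$.

### 5.2 Oversearch for Almost Every Table

**Lemma 5.1:** Almost every table has the following properties.

(i) The only faithful patterns are the $\varphi_A$.

(ii) For each $c$, the function $\Phi_c$ has at most two maximizers.

(iii) $G'(1)\ne0$ for every choice of $B,s,s'$.

**Proof:** Each failure lies in the zero set of one of finitely many real analytic functions on $(0,1)^{2^k}$. It suffices to show that none of these functions vanishes identically.

(i) Faithfulness of a given pattern is a linear condition on the table. For $\theta(1\mid z)=\frac12+\sum_i4^{-i}(z_i-\frac12)$, it holds only if every true parent used has its own slot and sign.

(ii) Three maximizers would yield a chain $A\subsetneq B\subsetneq C$ of maximizers. Then
$$|C\setminus B|\,(I(B)-I(A))=|B\setminus A|\,(I(C)-I(B)).$$
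This fails for a nonconstant table that depends only on one slot of $B\setminus A$.

(iii) Let $g=\partial_\beta\psi_\beta|_{\beta=1}-\psi_1$. By strict convexity of $u\ln u$, we have $g(z_B,y)\ge0$, with equality exactly when the table is constant on the cell $z_B$. Take a table that is constant on $s'$, is not constant on $s$, and has $\theta_B(1\mid s)>\theta_B(1\mid s')$. Then $\Delta\psi_1(1)>0>\Delta\psi_1(0)$, so
$$G'(1)=g(s,1)\,\Delta\psi_1(0)-g(s,0)\,\Delta\psi_1(1)<0. \qquad\square$$

**Theorem 5.1:** The following holds for almost every table. Let $c_0$ be a critical value other than the last, at which the identifiable set grows from $A$ to $B$. Put $w_0=w^*(c_0)<k$. For every $w\ne w_0$ sufficiently near $w_0$, there is $c_1>c_0$ such that, for each $c\in(c_0,c_1)$, whp:

- blind search with budget $w^*(c)$ selects pattern $\varphi_B$, with error $e(B)$;
- blind search with budget $w$ selects pattern $\varphi_A$, with error $e(A)>e(B)$.

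If $w>w_0$, we may choose $c_1$ so that $w>w^*(c)$ throughout the interval.

**Proof:** Assume the properties of Lemma 5.1. The first assertion follows from the proof of Theorem 4.1(b) and property (i). The last follows from continuity of $w^*$.

For the second assertion, it suffices to show that $\varphi_A$ is the unique maximizer of $V_\varphi(c_0,w)$. Since $|A|<w$, the continuity statements of Theorem 3.1 then extend this to nearby $c$, and that theorem identifies the selected pattern. We therefore work at $c=c_0$.

*Patterns other than $\varphi_A$ and $\varphi_B$.* By Lemma 4.1 and properties (i) and (ii), each has value strictly below $V_{\varphi_A}=-H(Y\mid X)$ at $w_0$. By semicontinuity, each remains below $V_{\varphi_A}$ for $w$ near $w_0$.

*An upper bound for $\varphi_B$.* The function $|B|+c_0K(P_B,\beta)$ is continuous and strictly increasing in $\beta$, and equals $w_0$ at $\beta=1$. Thus
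$$w=|B|+c_0K(P_B,\beta)$$
for some $\beta\ne1$ near $1$. By (iii), $G(\beta)\ne0$. A law for $\varphi_B$ of cost at most $w$ has $D_{[k]\setminus B}\le K(P_B,\beta)$. By (1),
$$\beta V_{\varphi_B}(c_0,w)\le E_{P_B}\psi_\beta+K(P_B,\beta). \tag{6}$$

*A better law for $\varphi_A$.* We have $\nu_{P_B,1}=\nu_A$. By (3) and (ii), its admissibility constraints are strict for every nonempty $S\ne B\setminus A$. They remain strict for $\nu_{\mu,\beta'}$ when $(\mu,\beta')$ is near $(P_B,1)$. Since $c_0D(P_B)=|B\setminus A|$, the remaining constraint is $D(\mu)\le D(P_B)$.

For small $t>0$, choose $a=O(t)$ with
$$a\cdot\Delta\psi_1=-t,\qquad a\cdot\Delta\psi_\beta=0.$$
By (5), $D(\mu_a)=D(P_B)-t+O(t^2)$. The implicit function theorem gives $\beta'=\beta+O(t)$ such that
$$D(\mu_a)+K(\mu_a,\beta')=D(P_B)+K(P_B,\beta).$$
The law $\nu_{\mu_a,\beta'}$ is admissible and has cost exactly $w$. By (4) and (5),
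$$\beta\,\mathrm{fit}(\nu_{\mu_a,\beta'})=E_{P_B}\psi_\beta+K(P_B,\beta)+t+O(t^2).$$
For small $t$, this exceeds (6). □

**Corollary 5.1:** For almost every table, the following are equivalent.

(a) For some noncritical $c$ and some budget $w>w^*(c)$, blind search whp misses an identifiable parent.

(b) Some nonempty set $A$ has $I(A)/|A|>I([k])/k$.

**Proof:** The first critical value is $\min_{A\neq\emptyset}|A|/I(A)$. So (b) says that the first critical value is not the last, and Theorem 5.1 then gives (a). If (b) fails, then at each noncritical $c$ either no parent is identifiable, or $w^*(c)=k$ and there is no larger budget. □

For every $k\ge2$, condition (b) defines a nonempty open set of tables. It requires only that some group of parents carry more information per member than the whole set does.

## 6. Greedy, Beam and Exhaustive Search

### 6.1 Widening the Beam

*Beam search* fills the slots in the order $1,\dots,k$. At level $j$, it extends each retained partial model by every literal on an unused feature. It scores an extension by
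$$L_j=\prod_t\theta_{[j]}(y_t\mid Z_{[j],t}),$$
the exact likelihood of the labels given the features assigned so far. It retains the best extensions, up to the *width* of the beam, and at level $k$ returns the best model. *Greedy search* has width one.

**Theorem 6.1:** Let $k\ge2$. Consider tables for which $I(\{1\})>I(S)/|S|$ for every other nonempty $S$, and put $c_0=1/I(\{1\})$. For almost every such table:

(a) For $c<c_0$, every procedure finds parent 1 with probability tending to zero. For $c>c_0$, greedy search whp puts the true literal in slot 1.

(b) For every sufficiently small $b>0$, there is $c_1>c_0$ such that, for $c\in(c_0,c_1)$, beam search of width $\lceil F^b\rceil$ whp returns a model with a wrong literal in slot 1. If $k=2$, exhaustive search does so as well.

**Proof:** Write $I=I(\{1\})$. For an irrelevant literal in slot 1, the expectation of $L_1$ given the labels is $F^{-cH(Y)+o(1)}$. Markov's inequality shows that, for each $\gamma\ge0$, whp
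$$\#\{\text{irrelevant literals with }N^{-1}\ln L_1\ge-H(Y\mid X_1)-\gamma\}\le F^{1-cI+c\gamma+o(1)}. \tag{7}$$

(a) The first statement is Theorem 4.1(a). The true literal has $N^{-1}\ln L_1\to-H(Y\mid X_1)$. Its complement has a strictly smaller limit, as does every literal on another true parent, since $I(\{i\})<I$. If $cI>1$, then (7) with small $\gamma$ excludes the irrelevant literals.

(b) Apply Section 5.1 to the two-slot table $\theta_{[2]}$, with $A=\emptyset$, $B=\{1\}$, $s=1$ and $s'=0$. Write the two values of $\theta_{[2]}(1\mid x,\cdot)$ as $p_x\pm h_x$. Outside a null set, $p_0\ne p_1$ and $h_0,h_1>0$. Then $K(P_B,\beta)$ increases from $0$ to $\ln2$. Since $0<I<\ln2$, there is a unique $\beta$ with $K(P_B,\beta)=I$.

*Almost always $G(\beta)\ne0$.* Fix $p_0\ne p_1$. By the implicit function theorem, $\beta$, and hence $G(\beta)$, is analytic in $(h_0,h_1)$ on the rectangle $0<h_x<\min(p_x,1-p_x)$. We exhibit one point where it is nonzero. We have
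$$\psi_\beta(x,y)=\beta\psi_1(x,y)+\lambda_\beta\Big(\frac{h_x}{\theta_{\{1\}}(y\mid x)}\Big),\qquad \lambda_\beta(u)=\ln\frac{(1+u)^\beta+(1-u)^\beta}{2}.$$
Take $h_1$ small and $h_0$ much smaller. Then $K(P_B,1)<I$, so $\beta>1$ and $\lambda_\beta$ is strictly increasing. Both coordinates of $\Delta\psi_\beta-\beta\Delta\psi_1$ are therefore positive. The coordinates of $\Delta\psi_1$ have opposite signs, so $G(\beta)\ne0$. By Fubini's theorem, $G(\beta)\ne0$ for almost every $\theta_{[2]}$, and hence for almost every $\theta$.

*Pairs with the true first literal.* Whp, every such pair has empirical law satisfying
$$\ln2-H(Z_2\mid X_1,Y)\le I+o(1).$$
For an irrelevant second literal, this follows from Lemma 3.1(a) and $1/c<I$. For a true parent $i$, it follows from $I(\{1,i\})-I<I$. By (1), these pairs have fit at most $v+o(1)$, where $\beta v=E_{P_B}\psi_\beta+I$.

*Better pairs of irrelevant literals.* Put $t=b^{2/3}$, and choose $a=O(t)$ with
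$$a\cdot\Delta\psi_\beta=t,\qquad a\cdot\Delta\psi_1=-t^{7/4}.$$
For small $b$, (5) gives $D(\mu_a)<I$. Choose $\beta'=\beta+O(t)$ with $K(\mu_a,\beta')=I-2b/c_0$, and let $\nu=\nu_{\mu_a,\beta'}$. By (4),
$$\beta\,\mathrm{fit}(\nu)=\beta v+t-O(t^{3/2})>\beta v.$$

We have $c_0D_{\{1\}}(\nu)<1$, $c_0D_{\{2\}}(\nu)\le c_0K(\mu_a,\beta')<1$, and $c_0D_{\{1,2\}}(\nu)<2-2b$. So $\nu$ is strictly admissible for $c$ slightly above $c_0$. Lemma 3.1(b) supplies at least $F^{3b/2}$ pairs with profiles as near $\nu$ as we wish. Each beats every pair with the true first literal. For $k=2$, this proves the claim about exhaustive search.

*The beam reaches these pairs.* By (5), their first literals have
$$N^{-1}\ln L_1\ge-H(Y\mid X_1)-2t^{7/4}.$$
By (7), at most $2k+F^{2ct^{7/4}+o(1)}$ literals score this well. Since $b=t^{3/2}$, this number is below $F^b$ when $b$ is small. All these literals are therefore retained at level 1. At level 2, their extensions displace every pair with the true first literal. Slot 1 is never changed afterward. □

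### 6.2 Boolean Rules with Little Noise

For a Boolean function $f$ and a noise rate $0<\eta<1/2$, let $\theta(y\mid z)=1-\eta$ if $y=f(z)$, and $\theta(y\mid z)=\eta$ otherwise. Maximizing the posterior now means minimizing the number of training errors.

**Theorem 6.2:** Let $f$ depend on all $k$ slots, and put $I^0(S)=I(X_S;f(X))$. Suppose that $I^0(S)/|S|$ has a unique maximizer $B\ne[k]$, and that some setting of the slots in $B$ determines $f$. Then there is an interval of values of $c$ on which, for every sufficiently small $\eta>0$, the identifiable set is $B$, but whp no model of maximum posterior has the true literals in all the slots of $B$.

**Proof:** Put $c_0=|B|/I^0(B)$. Let $s$ be a cell of $B$ on which $f$ has the constant value $y_0$. Let $s'$ be a cell on which $f$ is not constant.

Start from the law of $(Z,Y)$ with $Z$ uniform and $Y=f(Z)$. The pair $(s,y_0)$ has more mass than $(s',y_0)$. Move a little mass from the first to the second, keeping the conditional law of the other slots given $(Z_B,Y)$. The new law $\sigma$ is still supported on $f(Z)=Y$. It satisfies
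$$c_0\,(|S|\ln2-H_\sigma(Z_S\mid Y))<|S|$$
for every nonempty $S$. For $S=B$ this is the effect of the move, and for other $S$ it held beforehand.

Draw $(X,Y)$ from the noisy law $P$, and draw $Z$ from $\sigma(\cdot\mid Y)$. By continuity, this law is strictly admissible for $\varphi_\emptyset$ when $c$ is near $c_0$ and $\eta$ is small. Lemma 3.1(b) gives a model with no training errors.

A model with the true literals in $B$ errs on every case with $X_B=s$ and $Y\ne y_0$, and whp there is such a case. Finally, $B$ uniquely maximizes $cI^0(S)-|S|$ on any compact interval just above $c_0$. By continuity, it uniquely maximizes $\Phi_c$ there for small $\eta$. □

**Example 6.1:** Let $f=z_1\vee(z_2\wedge z_3)$. Then $I^0(\{1\})\approx0.380$ and $I^0(\{2\})=I^0(\{3\})\approx0.034$. Every larger set has $I^0(S)/|S|\le H(f(X))/2\approx0.331$. Setting $z_1=1$ determines $f$. Thus, at low noise and suitable sample sizes, exhaustive search gets the first of these two rules wrong. Greedy search gets it right, by the proof of Theorem 6.1(a).

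### 6.3 From the Best Classifier to the Worst

The preceding results concern sample sizes near a threshold. In the next, the class is almost a noisy copy of one feature, and there are far more cases than are needed to find that feature. Errors here are misclassification rates, which necessarily lie between $\eta$ and $1-\eta$.

**Theorem 6.3:** Let $0<\eta<1/2$, let $\varepsilon>0$, and let $b\ge2$ be an integer. There are a balanced Boolean function $f$ and a constant $c$ such that, with noise rate $\eta$, whp:

(a) beam search of any width from $1$ to $F^b$, and blind search with any fixed budget $1<w\le b$, return models with misclassification rate at most $\eta+\varepsilon$;

(b) every model of maximum posterior has misclassification rate at least $1-\eta-\varepsilon$.

**Proof:** Fix $\rho\in(\eta,1/2)$. Let $r$ be large in terms of $\eta,\rho,\varepsilon,b$, and put
$$\delta=2^{-r},\qquad c=\frac{r}{\rho\delta},\qquad m=\lceil4c\rceil.$$
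Choose $n\ge m$ with $m2^{r-n}\le\delta$. Define
$$f(z)=z_1\oplus g(z),\qquad g=C_0\vee C_1\vee\dots\vee C_m .$$
Here $C_0$ is a conjunction of $r$ slots, and each other $C_j$ is a conjunction of $n$ slots. These sets of slots are disjoint and exclude slot 1.

For any model, $\Pr\{g(Z)=1\}\le2\delta$. A model with $Z_1=X_1$ therefore has error at most $\eta+4\delta$. A model with $Z_1=1-X_1$ has error at least $1-\eta-4\delta$.

*Step 1: whp some model with $Z_1=1-X_1$ makes no training errors.* Let $\mathcal E$ be the set of cases with $Y\ne X_1$, so that $|\mathcal E|\le(\eta+2\delta+o(1))N$. We need $g(Z)=0$ on $\mathcal E$ and $g(Z)=1$ elsewhere. Give each slot its own pool of $\Theta(F)$ irrelevant features.

Let $R$ count the choices for $C_0$ that vanish on $\mathcal E$. Two choices that share $i$ features both vanish on a given case with probability $(1-\delta)^2+\delta^2(2^i-1)$. By convexity, $2^i-1\le(i/r)(1-\delta)/\delta$. Hence
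$$\frac{\mathrm{Var}\,R}{(ER)^2}\le\sum_{i=1}^rO(F^{-i})\exp\Big(\frac{i\delta|\mathcal E|}{r(1-\delta)}\Big)\le\sum_{i=1}^rF^{-i\left(1-\frac{\eta+2\delta}{\rho(1-\delta)}\right)+o(1)}\longrightarrow0.$$
So a suitable $C_0$ exists whp.

Divide $\mathcal E$ into groups $\mathcal E_1,\dots,\mathcal E_m$, and the remaining cases into groups $\mathcal G_1,\dots,\mathcal G_m$. Each group can be taken of size at most $\frac14\ln F+1$. In the $i$th slot of $C_j$, $j\ge1$, put a feature that equals 1 on $\mathcal G_j$ and, if $i\le m$, equals 0 on $\mathcal E_i$. A feature qualifies with probability at least $F^{-1/2}/4$, so whp every pool contains one. Then $C_j$ equals 1 on $\mathcal G_j$ and 0 on $\mathcal E$, as required.

*Step 2: whp every model with another first literal makes a training error.* Fix such a first literal and the $r$ literals of $C_0$, of which $i$ are irrelevant. For each $i$, there are $O(F^{i+1})$ choices. Whatever fills the remaining slots, a case with $C_0(Z)=1$ and $Y=Z_1$ is an error.

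Put $\alpha=\Pr\{Y=Z_1\mid C_0(Z)=1\}$. The probability that no such case occurs is
$$(1-\delta\alpha)^N=O(F^{-r\alpha/\rho}).$$
It suffices to show that $r\alpha/\rho>i+1$.

The noise ensures that $\alpha\ge\eta$. If $i\le\eta r$, this gives $r\alpha/\rho>2\eta r\ge i+1$.

Suppose that $i>\eta r$. The event $C_0(Z)=1$ fixes only $r-i$ true parents. Given this event, $g(X)=1$ has probability at most $2^{-i}+\delta$. If $g(X)$ were replaced by zero in the definition of $Y$, then $\alpha$ would equal $1-\eta$ when $Z_1=X_1$, and $1/2$ when $Z_1$ is on another feature. Hence, for large $r$,
$$\alpha\ge\tfrac12-2^{-\eta r}-\delta>\rho\,(1+1/r),$$
and $r\alpha/\rho>r+1\ge i+1$.

Steps 1 and 2 show that every model of maximum posterior has $Z_1=1-X_1$. This proves (b).

*Step 3: limited search.* The literal $X_1$ disagrees with $Y$ on a fraction at most $\eta+2\delta+o(1)$ of the cases. Every other literal disagrees with $Y$ with probability at least $1/2$. By Hoeffding's inequality and a union bound, whp all of them disagree on a fraction at least $\frac12-c^{-1/2}$.

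For $j\le b+1$, the value $\theta_{[j]}(y\mid z)$ is within $(2^b+1)\delta$ of $1-\eta$ if $y=z_1$, and within that distance of $\eta$ otherwise. For large $r$, every partial model at these levels with $Z_1=X_1$ therefore outranks every partial model with another first literal.

Each partial model has at least $F$ extensions. So at level $j\le b+1$, the beam either is filled with partial models having $Z_1=X_1$, or holds at least $F^{j-1}$ of them. At level $b+1$ it holds nothing else. The returned model has error at most $\eta+4\delta$.

Blind search with $w>1$ whp evaluates a model with $Z_1=X_1$, since these form a fraction $1/(2F)$ of the space. If $w\le b$, Hoeffding's inequality shows that whp every evaluated model has training error within $(b/c)^{1/2}$ of its true error. The selected model thus has error at most $\eta+4\delta+2(b/c)^{1/2}$. For large $r$, this proves (a). □

The table in Theorem 6.3 is symmetric and has a single noise level, as do the tables for which Helman [8] proves monotonicity. In the overlapping space, the most probable model given the data is worse than a model chosen without looking at the data.

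## 7. Conclusions and Future Work

When parent sets overlap, a correct evaluation measure does not protect against oversearch. In the setting studied here, a blind search whose length is set by the mutual information recovers every identifiable parent. For almost every table that admits partial identification, there are sample sizes at which a longer search gives some of those parents up. Since every model has the same complexity, no complexity penalty can prevent this. A charge for the time at which a model is found does prevent it, by Theorem 4.1(c).

Several questions remain. Theorem 5.1 concerns budgets near $w^*$ and sample sizes near a critical value, and gives no lower bound on the widths of these intervals. For exhaustive search we have proved an almost-everywhere statement only when $k=2$. For larger $k$, we have the families of Theorems 6.2 and 6.3. We expect exhaustive search to miss every threshold but the last for almost every table, but have not proved this. It would also be useful to treat correlated features, an unknown table, and a number of parents that grows with the sample.
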